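# Extrapolation in Place of Support Regularity: A Short Regret Analysis of SPARKLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandits with many covariates and nonlinear rewards are a common model of personalized decisions. For sparse additive rewards, Wang, Zhang, and Zhang (2025) proposed the SPARKLE algorithm, with a regret bound that is sublinear in the horizon and logarithmic in the dimension. Their analysis rests on a long induction about the shape of the random sets on which arms are sampled, and on an imported oracle inequality. We give a short proof that needs neither. Every point at which an arm is still sampled lies within one bandwidth of a fixed region where that arm is nearly optimal, and a Sobolev function can be extrapolated over this distance. The same inequality gives a direct analysis of the estimator. We obtain the original rate over the full range of smoothness and margin parameters. We impose the compatibility condition as the original proof applies it, namely on each arm's sample. We also show that under the weaker form printed in the original statement, no policy attains the bound.

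## 1. Introduction

A platform that tailors its service to each user must learn from its own choices. It sees a vector of attributes, takes one of several actions, and observes the outcome of that action only. When the attributes are numerous and their effects are nonlinear, it is natural to model each expected reward as a sum of a few smooth univariate functions.

Wang, Zhang, and Zhang (2025), hereafter WZZ, study this model. Their algorithm, SPARKLE, fits a doubly penalized estimator after each epoch and discards, context by context, the arms that appear inferior. Their main result (Theorem 2 there) bounds its regret by

$$
\tilde O\Bigl(s_0^{\,1+\frac{6m+1}{2m(2m-1)}}\;T^{\,1-\frac{(2m-1)(1+\alpha)}{4m+2}}\,\log d\Bigr). \tag{1}
$$

Here $T$ is the horizon, $d\ge 2$ the dimension, $s_0$ a fixed sparsity level, $m>3/2$ the smoothness, and $\alpha\in[0,1]$ the margin exponent.

The difficulty is that each arm is observed only on a random set cut out by all earlier estimators. WZZ argue that the coordinate projections of this set remain unions of long, well-separated intervals. That argument (their Proposition 4) uses two lemmas, three claims, bounds on the derivatives of the estimators, and a nested induction with three cases.

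### 1.1. Main Contributions

#### 1.1.1. Proof Design.

We show that the shape of the random set is irrelevant. An arm that survives screening at tolerance $\epsilon$ has reward gap $O(\epsilon)$. The context therefore lies within distance $O(\epsilon)$ of the arm's nearly optimal region, which is deterministic and always sampled. Estimation to accuracy $\epsilon$ takes place at bandwidth $\ell\asymp\epsilon^{2/(2m-1)}$. Because $m>3/2$, we have $\epsilon\ll\ell$, so we only ever extrapolate over less than one bandwidth.

One univariate inequality (Lemma 1) performs this extrapolation. It also bounds point evaluations well enough to analyze the estimator with textbook concentration inequalities. Our induction carries a single sup-norm bound, in place of three error bounds and a geometric property. We use no result of WZZ and no existing oracle inequality.

#### 1.1.2. Theoretical Guarantees.

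Theorem 2 gives (1) for SPARKLE, for any number of arms, all $m>3/2$, and all $\alpha\in[0,1]$, with no restriction on $d$. It does not use Assumptions 5(ii) and 6(ii) of WZZ. Two points in their statement require correction.

First, WZZ print their compatibility condition for the whole covariate space, but apply it to each arm's sample. We assume it as they apply it. Some such change is unavoidable: Theorem 3 shows that the printed assumptions alone do not allow (1) for any policy. Appendix B gives an alternative condition that involves only $K+1$ fixed sets.

Second, the constant in the epoch length depends on $s_0$ in our theorem. The argument of WZZ leads to the same dependence once an omitted factor is restored; see Remark 1.

### 1.2. Related Literature

The analysis of WZZ is the only earlier one of (1) that we know. Trapping the surviving contexts between two level sets of the reward gap is standard for elimination algorithms (Perchet and Rigollet 2013, Hu et al. 2022). Bastani and Bayati (2020) and Hu et al. (2022) use each arm's optimal region as a guaranteed source of data, and the former impose compatibility on such regions. Among recent works, Zhang and Wang (2026) propagate a regularity property of the random supports for Hölder rewards, and Ma and Cai (2025) treat single-index rewards under conditions on the projected design.

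The estimator is due to Koltchinskii and Yuan (2010) and Raskutti et al. (2012). WZZ take its oracle inequality from Tan and Zhang (2019). Our noise bound, cone condition, and basic inequality follow these papers. We compare empirical and population norms through covariance operators, as in Caponnetto and De Vito (2007) and Bach (2008), and we do so entrywise, as van de Geer and Bühlmann (2009) do for the Lasso. Lemma 1 uses a boundary kernel in the manner of Gasser and Müller (1979). These tools are classical. Our contribution is to combine them so that the random geometry drops out.

Throughout, $L=\log(dT)$ and $\beta=(4m+2)/(2m-1)>2$. The letter $C$ denotes constants that may change from line to line and do not depend on $s_0$, $d$, $T$, the sample size, the bandwidth, or the epoch schedule. We write $A_j$ for the projection of a set $A$ on coordinate $j$. The symbols $\|\cdot\|_\mu$ and $\|\cdot\|_n$ denote the $L_2(\mu)$ and empirical $L_2$ norms, with matching inner products.

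Section 2 describes the model, and Section 3 treats estimation. Section 4 recalls the algorithm, Section 5 bounds its regret, and Section 6 concludes. The appendices discuss the compatibility condition and are not needed for Theorem 2. All proofs are in the Supplemental Material.

## 2. Problem Formulation

There are $K\ge2$ arms. At time $t$ the learner sees $\mathbf x_t\in\Omega$, pulls an arm $\pi_t$, and receives $y_t=f^*_{\pi_t}(\mathbf x_t)+\varepsilon_{\pi_t,t}$. The gap of arm $k$ and the regret are

$$
\Delta_k(\mathbf x)=\max_i f_i^*(\mathbf x)-f_k^*(\mathbf x),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_{\pi_t}(\mathbf x_t).
$$

With $\eta=T^{-(2m-1)/(4m)}$, the *nearly optimal region* of arm $k$ is $\tilde{\mathcal R}_k=\{\mathbf x\in\Omega:\Delta_k(\mathbf x)\le\eta\}$.

### 2.1. Sparse Additive Reward Model

A function is *additive* if $g(\mathbf x)=\sum_{j=1}^d g_j(x_{(j)})$, where $g_j$ belongs to a Hilbert space $(\mathcal F_j,\|\cdot\|_{\mathcal H})$. Each $f_k^*$ is additive with at most $s_0$ nonzero components. We let $B$ bound the $\mathcal H$-norms of these components.

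### 2.2. Doubly Penalized Estimation

Given $n$ observations, $\hat f$ minimizes

$$
\|y-f\|_n^2+\lambda_n\sum_{j=1}^d\bigl(\|f_j\|_n+w_n\|f_j\|_{\mathcal H}\bigr) \tag{2}
$$

over additive $f$, and $\hat f=0$ if $n=0$. The tuning parameters are those of WZZ, written compactly:

$$
w_n=(C_4^2/n)^{\frac m{2m+1}}\vee\sqrt{L/n},\qquad \gamma_n=C_4n^{-1/2}w_n^{-\frac1{2m}},\qquad \lambda_n=C_3\bigl(\gamma_n+\sqrt{L/n}\bigr).
$$

Here $C_4>0$ is arbitrary and $C_3$ is a sufficiently large constant. We have $\gamma_n\le w_n$, with equality when the first term in $w_n$ is the larger. Hence

$$
C_3w_n\le\lambda_n\le2C_3w_n. \tag{3}
$$

## 3. Rate Analysis of the Doubly Penalized Estimator Under Anchored Support

### 3.1. Basic Assumptions

**Assumption 1 (Density).** The covariates are i.i.d. with law $\mathsf P_X$ and support $\Omega\subseteq[0,1]^d$. On $\Omega$, their density lies between positive constants $p_{\min}$ and $p_{\max}$.

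**Assumption 2 (Noise).** The $\varepsilon_{k,t}$ are i.i.d. centered sub-Gaussian variables, independent of the covariates.

**Assumption 3 (Kernel).** Each $\mathcal F_j$ is the reproducing kernel Hilbert space (RKHS) on $\Omega_j$ of a fixed stationary kernel, or a closed subspace of it. The Fourier transform of the kernel lies between two positive multiples of $(1+\omega^2)^{-m}$, where $m>3/2$.

Thus each $u\in\mathcal F_j$ extends to $\mathbb R$ with Sobolev norm $\|u\|_{H^m(\mathbb R)}\le C\|u\|_{\mathcal H}$ (Wendland 2004, Chapter 10). We identify $u$ with this extension. It is continuously differentiable, and $\|u\|_\infty\le C\|u\|_{\mathcal H}$.

**Definition 1 (Compatibility).** Let $\xi>1$, $\kappa>0$, and $w\ge0$. A finite measure $\mu$ is *$(\xi,\kappa,w)$-compatible* if, for all additive $g$ and all index sets $S$ with $|S|\le s_0$,

$$
\sum_{j\notin S}\|g_j\|_\mu+w\sum_{j=1}^d\|g_j\|_{\mathcal H}\le\xi\sum_{j\in S}\|g_j\|_\mu
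\quad\Longrightarrow\quad
\kappa\sum_{j\in S}\|g_j\|_\mu\le\sqrt{s_0}\,\|g\|_\mu .
$$

The case $w=0$ is the usual compatibility condition, and it implies every other case.

### 3.2. Anchored Sets

Fix a constant $p_0>0$.

**Definition 2 (Anchoring).** A set $D\subseteq\Omega$ is *$\ell$-anchored* for $\mu$ if the following holds for every $\mathbf x\in D$ and every $j$. Within distance $\ell$ of $x_{(j)}$ there is an interval of length $\ell$ on which the $j$th marginal density of $\mu$ is at least $p_0$.

The interval need not contain $x_{(j)}$, so an anchored set may have arbitrarily small pieces and gaps.

**Lemma 1 (Extrapolation).** *Suppose Assumption 3 holds and $D$ is $\ell$-anchored for $\mu$. Then, for all $\mathbf x\in D$, all $j$, and all $u\in\mathcal F_j$,*

$$
|u(x_{(j)})|\le C\bigl(\ell^{-1/2}\|u\|_\mu+\ell^{\,m-1/2}\|u\|_{\mathcal H}\bigr).
$$

### 3.3. Convergence Rate

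**Theorem 1.** *Under Assumptions 2 and 3, there are constants $c_\star>0$ and $C_\star\ge1$ with the following property. Let $\hat f$ be computed from $n$ noisy observations of a reward function $f^*$, with covariates drawn i.i.d. from a $(\xi,\kappa,w_n)$-compatible law $\mu$. Let $D$ be $\ell$-anchored for $\mu$, with $\mu(D)=1$. If*

$$
\ell^{\,m+1/2}\le w_n\le\ell^{\,m}\qquad\text{and}\qquad s_0\,\ell^{\,m-3/2}\le c_\star, \tag{4}
$$

*then $\sup_D|\hat f-f^*|\le C_\star s_0\,\ell^{\,m-1/2}$ with probability at least $1-3/T$.*

The constants depend on $\mu$ and $D$ only through $\xi$, $\kappa$, and $p_0$.

## 4. The SPARKLE Algorithm

### 4.1. Algorithm

Epoch $q$ has length $\tau_q=\lceil\bar\tau_q\rceil$ and tolerance $\epsilon_q$, where

$$
\bar\tau_q=(M2^q)^\beta L\log T,\qquad \epsilon_q=2^{-q}(\log T)^{-\frac{2m-1}{4m}} .
$$

In the notation of WZZ, $M=16\,C_1^{1/\beta}s_0^{(2m+1)/(4m)}$ for a large constant $C_1$. The last epoch, numbered $Q$, is cut off at time $T$.

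Set $\mathcal K_0(\mathbf x)=\{1,\dots,K\}$. In epoch $q$, SPARKLE proceeds as follows.

1. At each time $t$, it draws $\pi_t$ uniformly from $\mathcal K_{q-1}(\mathbf x_t)$.
2. At the end of the epoch, it computes $\hat f_{k,q}$ by (2) from this epoch's pulls of arm $k$.
3. It sets $\mathcal K_q(\mathbf x)=\{k\in\mathcal K_{q-1}(\mathbf x):\hat f_{k,q}(\mathbf x)\ge\max_{i\in\mathcal K_{q-1}(\mathbf x)}\hat f_{i,q}(\mathbf x)-\epsilon_q\}$.

We always take $M\ge2$ and $T\ge3$. For $q<Q$, this gives $(2/\epsilon_q)^{4m/(2m-1)}\le\bar\tau_q\le T$, so

$$
\eta\le\epsilon_q/2. \tag{5}
$$

### 4.2. Sample Supports

The *sample support* of arm $k$ in epoch $q$ is $\mathcal S_{k,q}=\{\mathbf x\in\Omega:k\in\mathcal K_{q-1}(\mathbf x)\}$. Given the earlier epochs, a context assigned to arm $k$ has law

$$
\mu_{k,q}(d\mathbf x)=\frac1{Z_{k,q}}\,\frac{\mathbb I\{\mathbf x\in\mathcal S_{k,q}\}}{|\mathcal K_{q-1}(\mathbf x)|}\,\mathsf P_X(d\mathbf x),
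$$

where $Z_{k,q}$ is the probability of pulling that arm. Let $\mathcal G_q$ be the event that $|\hat f_{k,h}-f_k^*|\le\epsilon_h/8$ on $\mathcal S_{k,h}$ for all $k$ and all $h\le q$. The event $\mathcal G_0$ always holds.

**Lemma 2 (Screening).** *For $1\le q<Q$, on $\mathcal G_q$, every arm satisfies $\tilde{\mathcal R}_k\subseteq\mathcal S_{k,q+1}\subseteq\{\Delta_k\le\frac54\epsilon_q\}$.*

Define the *anchor* of arm $k$ to be $\Omega$ in epoch 1 and $\tilde{\mathcal R}_k$ in later epochs. On $\mathcal G_{q-1}$, the anchor is contained in $\mathcal S_{k,q}$.

**Assumption 4 (Compatibility).** There are constants $\xi>1$ and $\kappa,p_0>0$ such that, for all $k$ and $q<Q$, on $\mathcal G_{q-1}$:

- (i) the law $\mu_{k,q}$ is $(\xi,\kappa,0)$-compatible;
- (ii) each marginal density of $\mu_{k,q}$ is at least $p_0$ on the corresponding projection of the anchor.

WZZ rely on both parts when they apply their Theorem 1 to $\tilde\Omega=\mathcal S_{k,q}$. Part (i) is their compatibility condition as it enters the oracle inequality of Tan and Zhang (2019), which requires $\xi>1$ and the law of the sample. Part (ii) is contained in the last step of their interpolation lemma, which for a single component reads $\|u\|_{L_2(\tilde\Omega_j)}\le C\|u\|_{L_2(\tilde\Omega)}$. Neither part prevents the support from fragmenting outside the anchor.

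The next two assumptions are the parts of Assumptions 5 and 6 of WZZ that we need. Their Assumption 7, that each arm is optimal with positive probability, serves here only to make $\tilde{\mathcal R}_k$ nonempty.

**Assumption 5.** Each $\tilde{\mathcal R}_k$ is a union of one or more disjoint connected sets, each of probability at least $\tilde p>0$.

**Assumption 6.** Each $\Omega_j$ is a union of intervals of length at least $\mathscr C>0$. Moreover, there are $\mathfrak r,\tilde c>0$ with the following property. Let $\mathcal X_k\subseteq\Omega$ be the set where arm $k$ ties with another arm for the maximum. Let $\mathbf x\in\Omega\setminus\mathcal X_k$ be within distance $\mathfrak r$ of $\mathcal X_k$, and let $\mathbf z$ be its projection on $\mathcal X_k$. If arms $i$ and $i'$ are optimal at $\mathbf z$, then one of the following holds on the entire segment from $\mathbf z$ to $\mathbf x$:

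- $|f_i^*-f_{i'}^*|\le\eta$;
- the derivative of $f_i^*-f_{i'}^*$ in the unit direction of the segment exceeds $\tilde c$ in absolute value.

The only geometric fact we need is deterministic.

**Lemma 3 (Distance to the Anchor).** *Under Assumptions 1, 3, 5, and 6, there is $\Lambda<\infty$, independent of $T$, such that for every $k$ and $\mathbf x\in\Omega$, some $\mathbf z\in\tilde{\mathcal R}_k$ satisfies $\|\mathbf x-\mathbf z\|_\infty\le\Lambda\Delta_k(\mathbf x)$.*

## 5. Regret Analysis

### 5.1. Regret Decomposition

All gaps are at most $Cs_0$. Separating the first epoch and the failure of $\mathcal G_{Q-1}$ gives

$$
R_T\le Cs_0\tau_1+Cs_0T\,\mathbb P(\mathcal G_{Q-1}^{c})+\sum_{\tau_1<t\le T}\mathbb E\bigl[\Delta_{\pi_t}(\mathbf x_t)\,\mathbb I(\mathcal G_{Q-1})\bigr]. \tag{6}
$$

The last term is controlled by Assumption 8 of WZZ.

**Assumption 7 (Margin Condition).** There are $C_0>0$ and $\alpha\in[0,1]$ such that $\mathsf P_X(0<|f_i^*-f_k^*|\le\delta)\le C_0\delta^\alpha$ for all $i\ne k$ and all $\delta\ge\eta$.

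### 5.2. Reward Function Estimation

**Proposition 1.** *Under Assumptions 1–6, there is a constant $C_M$ such that, if $M\ge C_Ms_0$ and $T\ge T_0$, then $\mathbb P(\mathcal G_{q-1}\setminus\mathcal G_q)\le4K/T$ for all $1\le q<Q$.*

The threshold $T_0$ depends on $s_0$, $M$, $\Lambda$, and the constants above, and not otherwise on $d$. The threshold of WZZ involves the same instance constants that define $\Lambda$.

### 5.3. Regret Upper Bound

**Theorem 2.** *Suppose Assumptions 1–7 hold and $M\ge C_Ms_0$. Let $\theta=(1+\alpha)/\beta=\frac{(2m-1)(1+\alpha)}{4m+2}$. For $T\ge T_0$, the regret of SPARKLE satisfies*

$$
R_T\le C\,M^{1+\alpha}\,T^{1-\theta}L^{\theta}+C\,s_0M^\beta L\log T. \tag{7}
$$

*In particular, (1) holds as $T\to\infty$, with an implied constant independent of $s_0$ and $d$.*

**Remark 1.** Like WZZ, we hold $s_0$ fixed as $T$ grows, so powers of $s_0$ are eventually absorbed by logarithms. We make no claim when $s_0$ grows polynomially in $T$. With $M\asymp s_0$, the explicit factor in the leading term of (7) is $s_0^{1+\alpha}$.

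The condition $M\ge C_Ms_0$ asks that $C_1$ be at least of order $s_0^{(2m+1)/(2m)}$. WZZ describe their constant as free of the sparsity. However, the last step of their interpolation lemma omits the factor $|S|^{1/2}$ from the compatibility condition. Restoring it gives exactly this order.

## 6. Conclusion

The regret bound for SPARKLE follows from comparing two lengths. Sample supports extend beyond the nearly optimal regions by a distance of order $\epsilon$, while the estimator works at the larger bandwidth $\epsilon^{2/(2m-1)}$. No further information about their shape is required. It would be interesting to determine the best achievable regret when marginal densities may vanish on the optimal regions. Theorem 3 below shows that it can be polynomially larger than (1).

## Appendix A. Consequence of Relaxing Assumption 4

If compatibility is imposed only on $\Omega$, an arm may be optimal on a strip so thin that its reward there cannot be learned cheaply.

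**Theorem 3.** *Let $m>5/2$. For every non-anticipating policy, which may depend on $T$, there is a fixed instance with $d=K=2$ and $s_0=\alpha=1$ such that:*

- *Assumptions 1–8 of WZZ hold as printed for every $T$, with constants independent of $T$;*
- *$R_T\ge T^{1/3}/(100\log T)$ for infinitely many $T$.*

For these parameters, the exponent of $T$ in (1) is $2/(2m+1)<1/3$.

## Appendix B. A Modified Assumption on Fixed Regions

**Assumption 4′.** There are $p',\kappa'>0$ and $\xi'>\Gamma:=(Kp_{\max}/p')^{1/2}$ such that the following holds for each $A\in\{\Omega,\tilde{\mathcal R}_1,\dots,\tilde{\mathcal R}_K\}$. The restriction $\mathsf P_X|_A$ is $(\xi',\kappa',0)$-compatible, and its $j$th marginal density is at least $p'$ on $A_j$ for every $j$.

**Proposition 2.** *Proposition 1 and Theorem 2 remain true with Assumption 4′ in place of Assumption 4.*

For an example in any dimension, let $\mathsf P_X$ be uniform on $[0,1]^d$, let $\mathcal F_j$ consist of mean-zero functions for $j\ge2$, and let the arms differ only in their first component. Then $A=A_1\times[0,1]^{d-1}$, and distinct components are orthogonal on $A$. Under Assumption 5, Assumption 4′ holds with $p'=\tilde p$, $\kappa'=1$, and any $\xi'$.

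# Supplemental Material

## EC.1. Standard Tools

**(F1)** Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|\le r$. With probability at least $1-e^{-t}$,
$$\Bigl\|\frac1n\sum_iY_i-\mathbb EY_1\Bigr\|\le \frac{r(1+\sqrt{2t})}{\sqrt n}.$$
This is the bounded differences inequality (McDiarmid 1989): the left side has mean at most $r/\sqrt n$, and changing one $Y_i$ moves it by at most $2r/n$.

**(F2)** Let a process $(X_u)_{u\in U}$ satisfy $\|X_u-X_v\|_{\psi_2}\le\sigma\varrho(u,v)$, and let $\mathsf N(r)$ be the $\varrho$-covering number of $U$ at radius $r$. With probability at least $1-2e^{-t}$,
$$\sup_{u,v}|X_u-X_v|\le C\sigma\Bigl(\int_0^{\operatorname{diam}U}\sqrt{\log \mathsf N(r)}\,dr+\sqrt t\,\operatorname{diam}U\Bigr).$$
This is Dudley's inequality (Vershynin 2018, Theorem 8.1.6).

**(F3)** For $m>1/2$, the unit ball of $H^m([0,1])$ has sup-norm covering numbers with $\log \mathsf N(r)\le Cr^{-1/m}$ (Birman and Solomjak 1967).

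## EC.2. Technical Proofs

### EC.2.1. Proof of Lemma 1

Write the interval in Definition 2 as $x+\ell J$, where $x=x_{(j)}$ and $J\subseteq[-2,2]$ has length 1. By equivalence of norms in finite dimension, polynomials $P$ of degree less than $\lceil m\rceil$ satisfy $|P(0)|\le C\|P\|_{L_2(J)}$, uniformly in $J$. So there is $\psi$ with $\|\psi\|_{L_2(J)}\le C$ and $\int_J\psi P=P(0)$ for all such $P$. Taylor's formula then gives

$$
\Bigl|1-\int_J\psi(t)e^{\mathrm i\omega t}\,dt\Bigr|\le C\min(1,|\omega|^m).
$$

By Fourier inversion and the Cauchy–Schwarz inequality,

$$
\Bigl|u(x)-\int_J\psi(t)u(x+\ell t)\,dt\Bigr|
\le C\|u\|_{H^m}\Bigl(\int_{\mathbb R}\min(|\omega|^{-2m},\ell^{2m})\,d\omega\Bigr)^{1/2}
\le C\ell^{\,m-1/2}\|u\|_{\mathcal H}.
$$

Finally, $\bigl|\int_J\psi(t)u(x+\ell t)\,dt\bigr|\le C\ell^{-1/2}\|u\|_{L_2(x+\ell J)}\le C(p_0\ell)^{-1/2}\|u\|_\mu$. ∎

### EC.2.2. Proof of Theorem 1

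Write $w=w_n$ and $\lambda=\lambda_n$, and set

$$
N(u)=\|u\|_\mu+w\|u\|_{\mathcal H},\qquad \zeta=\frac{\min\{(\xi-1)/3,\ \kappa\}}{\xi+1}.
$$

Since $w\le\ell^m$, Lemma 1 gives

$$
|u(x_{(j)})|\le C\ell^{\,m-1/2}w^{-1}N(u)\qquad(\mathbf x\in D,\ u\in\mathcal F_j). \tag{EC.1}
$$

Let $g=\hat f-f^*$ and $V=\sum_jN(g_j)$. By (EC.1), it suffices to prove $V\le Cs_0w$.

*Step 1: Empirical norms.* Equip $\mathcal F_j$ with the Hilbert norm $(\|u\|_\mu^2+w^2\|u\|_{\mathcal H}^2)^{1/2}$, which lies between $N(u)/\sqrt2$ and $N(u)$. For $\mathbf x\in D$, (EC.1) shows that evaluation at $x_{(j)}$ has a representer $e_j(\mathbf x)$ of norm at most $C\ell^{m-1/2}/w$. Also,
$$u(x_{(j)})\,v(x_{(l)})=\langle u\otimes v,\ e_j(\mathbf x)\otimes e_l(\mathbf x)\rangle.$$
Apply (F1) with $t=2L$ to $e_j(\mathbf x_i)\otimes e_l(\mathbf x_i)$ for each of the $d^2$ pairs $(j,l)$. With probability at least $1-1/T$, all $u\in\mathcal F_j$ and $v\in\mathcal F_l$ satisfy

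$$
|\langle u,v\rangle_n-\langle u,v\rangle_\mu|\le C\,\frac{\ell^{2m-1}}{w^2}\sqrt{\frac Ln}\,N(u)N(v)\le\frac{\zeta^2}{s_0}N(u)N(v).
$$

For the last step, the bounds $\sqrt{L/n}\le w$ and $w\ge\ell^{m+1/2}$ show that the coefficient is at most $C\ell^{m-3/2}$. We then take $c_\star$ small in (4).

Take $u=v$, or sum over all pairs of components of $g$. Since $|y-z|^2\le|y^2-z^2|$ for $y,z\ge0$, we obtain

$$
\bigl|\|u\|_n-\|u\|_\mu\bigr|\le\zeta N(u),\qquad \sqrt{s_0}\,\|g\|_\mu\le\sqrt{s_0}\,\|g\|_n+\zeta V. \tag{EC.2}
$$

*Step 2: Noise.* Condition on the covariates, and let $U_j=\{u\in\mathcal F_j:\|u\|_n\le w,\ \|u\|_{\mathcal H}\le1\}$. Apply (F2) and (F3) to $X_u=\langle\varepsilon,u\rangle_n$, with $\varrho(u,v)=\|u-v\|_n$, $\sigma=Cn^{-1/2}$, and $t=L$. With probability at least $1-2/T$, for all $j$,

$$
\sup_{u\in U_j}|\langle\varepsilon,u\rangle_n|\le Cn^{-1/2}\bigl(w^{1-\frac1{2m}}+w\sqrt L\bigr)\le Cw^2.
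$$

Here we used $\gamma_n\le w$, and $C$ does not depend on $C_3$. By scaling, $|\langle\varepsilon,u\rangle_n|\le Cw(\|u\|_n+w\|u\|_{\mathcal H})$ for all $u\in\mathcal F_j$. By (EC.2) and (3), a sufficiently large $C_3$ ensures

$$
2|\langle\varepsilon,g\rangle_n|\le\zeta\lambda V. \tag{EC.3}
$$

*Step 3: Basic inequality.* Let $S$ index the nonzero components of $f^*$, and put $a=\sum_{j\in S}\|g_j\|_\mu$. Compare the values of (2) at $\hat f$ and $f^*$. The triangle inequality, (EC.3), and (EC.2) give

$$
\begin{aligned}
\frac{\|g\|_n^2}{\lambda}
&\le\zeta V+\sum_{j\in S}\|g_j\|_n-\sum_{j\notin S}\|g_j\|_n-w\sum_j\|g_j\|_{\mathcal H}+2Bs_0w\\
&\le2a-(1-2\zeta)V+2Bs_0w .
\end{aligned}
$$

The premise of Definition 1 reads $V-a\le\xi a$. If it fails, then $a<V/(1+\xi)$. If it holds, then $\kappa a\le\sqrt{s_0}\|g\|_n+\zeta V$ by (EC.2). In both cases,

$$
a\le \frac V{1+\xi}+\frac{\sqrt{s_0}}\kappa\|g\|_n.
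$$

Since $1-2\zeta-2/(1+\xi)\ge\zeta$, we conclude that

$$
\zeta V\le2Bs_0w+\frac{2\sqrt{s_0}}{\kappa}\|g\|_n-\frac{\|g\|_n^2}\lambda\le2Bs_0w+\frac{\lambda s_0}{\kappa^2}\le Cs_0w. \qquad∎
$$

### EC.2.3. Proof of Lemma 2

Let $\mathbf x\in\tilde{\mathcal R}_k$, and suppose $k\in\mathcal K_{h-1}(\mathbf x)$ for some $h\le q$. By $\mathcal G_q$ and (5), every $i\in\mathcal K_{h-1}(\mathbf x)$ satisfies
$$\hat f_{i,h}(\mathbf x)-\hat f_{k,h}(\mathbf x)\le\eta+\epsilon_h/4\le\epsilon_h.$$
Hence $k\in\mathcal K_h(\mathbf x)$, and the first inclusion follows by induction.

In particular, an arm that is optimal at $\mathbf x$ is never discarded there. Comparing any $k\in\mathcal K_q(\mathbf x)$ with that arm gives $\Delta_k(\mathbf x)\le\epsilon_q+\epsilon_q/4$. ∎

### EC.2.4. Proof of Lemma 3

The continuous function $\Delta_k$ is positive on the compact set
$$\{\mathbf x\in\Omega:\ f_k^*(\mathbf x)\le\max_{i\ne k}f_i^*(\mathbf x),\ \operatorname{dist}(\mathbf x,\mathcal X_k)\ge\mathfrak r\}.$$
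Let $c''>0$ be a lower bound for it there, valid for all $k$. (WZZ introduce this constant by the same compactness argument.) Put $\Lambda=1/\min(\tilde c,c'')$.

If $\Delta_k(\mathbf x)\le\eta$, take $\mathbf z=\mathbf x$. If $\Delta_k(\mathbf x)\ge c''$, any $\mathbf z\in\tilde{\mathcal R}_k$ works, because $\Omega\subseteq[0,1]^d$.

Otherwise $\operatorname{dist}(\mathbf x,\mathcal X_k)<\mathfrak r$. Let $\mathbf z\in\mathcal X_k\subseteq\tilde{\mathcal R}_k$ be the projection of $\mathbf x$, and let arm $i$ be optimal at $\mathbf x$. Suppose first that $i$ is optimal at $\mathbf z$. The difference $f_i^*-f_k^*$ vanishes at $\mathbf z$ and equals $\Delta_k(\mathbf x)>\eta$ at $\mathbf x$. So the second alternative of Assumption 6 holds, and the mean value theorem gives

$$
\Delta_k(\mathbf x)\ge\tilde c\,\|\mathbf x-\mathbf z\|_2 .
$$

When $K=2$, both arms are optimal at $\mathbf z$, so this completes the proof.

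When $K\ge3$, we do need Assumption 6(ii) of WZZ at this one point. It is then to be included in Assumption 6, and the remark in Section 1.1.2 that it is unused applies only to $K=2$. It states that, for some $c'>0$, an arm that is not optimal at $\mathbf z\in\mathcal X_k$ has gap greater than $c'$ at every point of $\Omega$ within distance $\mathfrak r$ of $\mathbf z$. Since $\Delta_i(\mathbf x)=0$, arm $i$ must be optimal at $\mathbf z$, and the preceding case applies. ∎

### EC.2.5. Proof of Proposition 1

Fix $k$ and $q<Q$, and condition on a history of the first $q-1$ epochs in $\mathcal G_{q-1}$. Let $A$ be the anchor. Put $M_0=8C_\star s_0$, and define $\ell$ by $M_0\ell^{m-1/2}=\epsilon_q$. The error bound in Theorem 1 then equals $\epsilon_q/8$, and

$$
\ell^{-2m}=(M_02^q)^{\frac{4m}{2m-1}}\log T,\qquad \ell^{-(2m+1)}=(M_02^q)^\beta(\log T)^{1+\frac1{2m}}. \tag{EC.4}
$$

As $T\to\infty$, we have $\ell\to0$ uniformly in $q$ and $d$. In particular, $s_0\ell^{m-3/2}\le c_\star$ for large $T$.

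*Anchoring.* Each connected set in Assumption 5 projects onto an interval of length at least $\tilde p/p_{\max}$. Thus every $A_j$ is a union of intervals of length at least $\min(\mathscr C,\tilde p/p_{\max})$, which exceeds $\ell$ for large $T$. For $q=1$, the support is $A$ itself. For $q\ge2$, Lemmas 2 and 3 place every point of $\mathcal S_{k,q}$ within sup-distance

$$
b:=\tfrac54\Lambda\epsilon_{q-1}=\tfrac52\Lambda M_0\,\ell^{\,m-1/2}=o(\ell) \tag{EC.5}
$$

of $A$. By Assumption 4(ii), $\mathcal S_{k,q}$ is therefore $\ell$-anchored for $\mu_{k,q}$ when $T$ is large.

*Sample size.* Since $A\subseteq\mathcal S_{k,q}$, the number $n$ of pulls of arm $k$ is binomial with success probability $Z_{k,q}\ge\tilde p/K$. By Chernoff's bound, $n\ge\tilde p\tau_q/(2K)$ except with probability $e^{-\tilde p\tau_q/(8K)}$. This is at most $1/T$ for large $T$, because $\tau_q\ge(\log T)^2$.

Choose $C_M$ so that $\frac{\tilde p}{2K}(M/M_0)^\beta\ge1\vee C_4^2$. By (EC.4) and $L\ge\log T$,

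$$
n\ge(1\vee C_4^2)(M_02^q)^\beta L\log T\ge C_4^2\ell^{-(2m+1)}\vee L\ell^{-2m},
$$

which says that $w_n\le\ell^m$. In the other direction, once $(\log T)^{1/(2m)}\ge2(M/M_0)^\beta$,

$$
w_n^{-2}\le\tau_q/L\le2(M2^q)^\beta\log T\le\ell^{-(2m+1)}.
$$

Hence (4) holds.

Given the times at which arm $k$ is pulled, its covariates are i.i.d. with law $\mu_{k,q}$ and independent of the noise. By Assumption 4(i), Theorem 1 applies, and its bound fails with probability at most $3/T$. A union bound over the arms completes the proof. ∎

### EC.2.6. Proof of Theorem 2

Since $Q\le1+\log_2T$, Proposition 1 gives $T\,\mathbb P(\mathcal G_{Q-1}^c)\le C\log T$. The first two terms of (6) are thus at most $Cs_0M^\beta L\log T$.

Consider a round of epoch $q+1$ on $\mathcal G_{Q-1}$. By Lemma 2, its regret is at most $\frac54\epsilon_q$. It is zero unless $0<|f_i^*(\mathbf x_t)-f_k^*(\mathbf x_t)|\le\frac54\epsilon_q$ for some $i$ and $k$. By (5) and Assumption 7, the round contributes at most $C\epsilon_q^{1+\alpha}$ to (6).

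Now $\tau_{q+1}\le C\bar\tau_q$ and $\epsilon_q\le M(L/\bar\tau_q)^{1/\beta}$. The last term of (6) is therefore at most

$$
C\sum_{q<Q}\tau_{q+1}\epsilon_q^{1+\alpha}\le CM^{1+\alpha}L^\theta\sum_{q<Q}\bar\tau_q^{\,1-\theta}\le CM^{1+\alpha}L^\theta T^{1-\theta},
$$

because the sum is geometric, $\theta<1$, and $\bar\tau_q\le T$ for $q<Q$. This proves (7).

Once $\log T\ge M\vee s_0$, (7) gives $R_T\le CT^{1-\theta}L(\log T)^{\beta+2}$. Since $L\le C\log d\log T$, the bound (1) follows. ∎

### EC.2.7. Proof of Theorem 3

*Instances.* Take smooth functions $\psi_i:[0,1]\to[0,1]$, $i\ge1$, with disjoint compact supports in $(0,1)$, such that $\psi_i=1$ on an interval $J_i$. Put $\delta_i=T_i^{-1/3}$, where the integers $T_i$ increase so fast that
$$|J_i|\ge1/\log T_i\qquad\text{and}\qquad\sum_i\delta_i\|\psi_i\|_{C^{\lceil m\rceil}}\le\tfrac12.$$
For $\sigma\in\{0,1\}^{\mathbb N}$, let

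$$
\phi=\sum_i\sigma_i\delta_i\psi_i,\qquad f_1^*(\mathbf x)=\phi(x_{(1)})-\tfrac12,\qquad f_2^*(\mathbf x)=x_{(2)}-\tfrac12 .
$$

The covariates are uniform on $[0,1]^2$, and the noise is standard normal.

For $\sigma\ne0$, we check the assumptions of WZZ, in their numbering.

- Assumptions 1–3 are immediate.
- Assumption 4 as printed concerns functions with at most $s_0=1$ component, so it holds with $\kappa=1$. If $\mathcal F_2$ is taken to be the mean-zero subspace, then $\mathsf P_X$ is even $(\xi,1,0)$-compatible for every $\xi$, by orthogonality.
- The optimal regions have areas $\int\phi>0$ and at least $1/2$. The nearly optimal regions are connected, so their projections have no gaps. This gives Assumptions 5 and 7.
- The tie set is the graph of $\phi$. Since $\phi'(0)=\phi'(1)=0$, the segment from any point of the square to its projection is normal to the graph. Since $|\phi'|\le1/2$, the derivative of $f_1^*-f_2^*$ along that segment has modulus at least $(3/4)/\sqrt{5/4}>1/2$. This gives Assumption 6, whose second part is vacuous for two arms.
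- Assumption 8 holds with $\alpha=1$ and $C_0=2$.

*Two-point bound.* Fix $i$ and all $\sigma_l$ with $l\ne i$, and drop the index $i$. Let $R^0$ and $R^1$ be the regrets at horizon $T=T_i$ when $\sigma_i=0$ and $\sigma_i=1$. We claim that
$$\max(R^0,R^1)\ge T^{1/3}/(100\log T).$$
We may assume $R^0\le T^{1/3}$.

Let $n$ count the pulls of arm 1 at contexts with $\psi(x_{(1)})>0$. When $\sigma_i=0$, each such pull costs $x_{(2)}$. Splitting at $x_{(2)}=\delta$ gives $\mathbb E_0n\le T\delta+R^0/\delta\le2\delta^{-2}$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $\delta^2\mathbb E_0n/2\le1$.

On the box $J\times[\delta/3,2\delta/3]$, the two instances have different optimal arms, with gaps at least $\delta/3$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to $\{\pi_t=1\}$, conditionally on $\mathbf x_t$ lying in the box, and sum over $t$:

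$$
R^0+R^1\ge T\cdot\frac{|J|\delta}3\cdot\frac\delta3\cdot\frac1{2e}=\frac{|J|\,T^{1/3}}{18e}.
$$

Since $36e<100$, the claim follows.

*A single instance.* Draw the $\sigma_i$ as independent fair bits. For each $i$, the regret at horizon $T_i$ is at least $T_i^{1/3}/(100\log T_i)$ with probability at least $1/2$. By the reverse Fatou lemma, this happens for infinitely many $i$ with probability at least $1/2$. In particular, it happens for some $\sigma\ne0$. ∎

### EC.2.8. Proof of Proposition 2

Keep the notation of EC.2.2 and EC.2.5, with $\mu=\mu_{k,q}$ and $Z=Z_{k,q}$. The proof of Proposition 1 uses Assumption 4 only for the density bound and for $(\xi,\kappa,w)$-compatibility under (4).

The measure $\nu=\mathsf P_X|_A/(KZ)$ satisfies $\nu\le\mu$, so the density bound holds with $p_0=p'/K$. We prove compatibility for a fixed $\xi\in(1,\xi'/\Gamma)$ and
$$\kappa=\frac{1-\Gamma\xi/\xi'}{2(1+\Gamma/\kappa')}.$$
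Let $g$ be any additive function and $|S|\le s_0$, and define $a$ and $V$ as before. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $g$, $S$, $q$, and $d$.

Let $E_j=\{\mathbf x\in\mathcal S_{k,q}:x_{(j)}\notin A_j\}$, which is empty if $q=1$. If $q\ge2$, then $A_j$ is a union of at most $1/\tilde p$ intervals. By (EC.5), the coordinate $x_{(j)}$ ranges on $E_j$ over a set of measure at most $Cb$. The two-dimensional marginal densities of $\mu$ are at most $Kp_{\max}/\tilde p$. Also, (EC.1) and (4) give $|g_l|\le CN(g_l)/\ell$ on the support. Hence, for $j\ne l$,

$$
\|g_l\mathbb I_{E_j}\|_\mu^2\le Cb\|g_l\|_{L_2(A_l)}^2+C(b/\ell)^2N(g_l)^2=o(1)N(g_l)^2,\qquad \|g\,\mathbb I_{E_j\cap E_l}\|_\mu=o(1)V.
$$

Use $g_j=g-\sum_{l\ne j}g_l$, then the Cauchy–Schwarz inequality together with $\sum_{j\in S}\mathbb I_{E_j}\le1+\sum_{j\ne l\in S}\mathbb I_{E_j\cap E_l}$. This gives

$$
\sum_{j\in S}\|g_j\mathbb I_{E_j}\|_\mu\le\sum_{j\in S}\|g\,\mathbb I_{E_j}\|_\mu+o(1)V\le\sqrt{s_0}\,\|g\|_\mu+o(1)V.
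$$

Off $E_j$, we have
$$\|g_j\mathbb I_{E_j^c}\|_\mu^2\le(p_{\max}/Z)\|g_j\|_{L_2(A_j)}^2\le\Gamma^2\|g_j\|_\nu^2.$$
Whether or not $g$ satisfies the premise of Definition 1 for $\nu$, compatibility of $\nu$ gives

$$
\sum_{j\in S}\|g_j\|_\nu\le\frac1{\xi'}\sum_{j\notin S}\|g_j\|_\nu+\frac{\sqrt{s_0}}{\kappa'}\|g\|_\nu .
$$

Now suppose $V-a\le\xi a$. Combining the last three displays with $\nu\le\mu$ yields

$$
a\le\bigl(\Gamma\xi/\xi'+o(1)\bigr)a+(1+\Gamma/\kappa')\sqrt{s_0}\,\|g\|_\mu .
$$

For large $T$, this gives $\kappa a\le\sqrt{s_0}\,\|g\|_\mu$, as required. ∎
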